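\documentclass{article}
\usepackage{amsfonts,amsmath,mathrsfs,amssymb,amsthm,natbib,indentfirst}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\def\Fbar{{\overline F}}
\def\oo{\infty}
\def\d{\,\mathrm{d}}
\newcommand{\essinf}{\mathrm{ess\mbox{-}inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}[1]{\le_{#1\text{-}\mathrm{cx}}}
\newcommand{\wcx}[1]{\le_{#1\text{-}\mathrm{wcx}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Separation Theorems for Weak $n$-Convex Orders:\\ Parity and Exact Support Conditions}
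\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the separation theorem for the weak $3$-convex order to every degree $n$, under a support condition that is necessary and sufficient. The two resulting steps are an $(n-1)$-convex and an $n$-convex order, with the even degree taken first. The condition always holds for $n\le 3$, and it holds in every degree for continuous distributions. For each $n\ge4$ we also find a bounded, weakly $n$-convex ordered pair that no finite chain of convex orders of degree at most $n$ can join. More generally, we determine all arrangements of the degrees $m+1,\dots,n$ that separate the $n$-th degree order with $m$ preserved moments, both for arbitrary random variables and for random variables unbounded below. These results settle the two conjectures of Su, Guan, Zou and Hu (2026). Both are false as stated, while the first is true for continuous distributions exactly when $n$ is odd. Finite moments of order $n-1$ are assumed throughout.
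\medskip

\noindent\textbf{MSC2020 subject classification}: 60E15, 91G05

\noindent\textbf{Keywords}: Stochastic order; Weak $n$-convex order; Separation theorem; Integrated survival function; Divided difference
\end{abstract}

\section{Introduction}

A comparison of two risks often combines several effects, such as a change in size, a change in dispersion and a change in skewness. A separation theorem isolates these effects by placing intermediate random variables between the two risks. The model is the increasing convex order, which can be split into the usual stochastic order and the convex order, taken in either sequence; see \citet{Mak94}, \citet{Mul96} and \citet[Theorem 4.A.6]{SS07}. In higher degrees the single effects are described by the $n$-convex orders \citep{Eke80,DLS98}. The weak $n$-convex order, which leaves the $(n-1)$-th moment free, takes the place of the increasing convex order.

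\citet{DLM14} showed that a weak $3$-convex comparison of nonnegative random variables splits into a $2$-convex step and then a $3$-convex step. \citet[Theorem 4.1]{SGZH26} proved this for all square integrable random variables, and showed by an example that the steps cannot be exchanged. They also reported gaps in the argument given by \citet{DLM14} for $n\ge4$; our description of the latter paper follows theirs. They conjectured that, for every $n\ge3$ and all $X,Y$ with finite moments of order $n-1$,
\begin{equation}\label{eq-conj}
 X\wcx{n}Y\quad\Longleftrightarrow\quad X\cx{(n-1)}Z\cx{n}Y\ \text{ for some } Z .
\end{equation}
Their second conjecture proposes similar decompositions of the $(n,m)$-convex order, in which only the first $m$ moments are preserved.

This paper gives the separation theorem in every degree. Its form depends on parity: the step of even degree comes first. For odd $n$, the equivalence \eqref{eq-conj} holds whenever $X$ has no atom at its essential infimum. For even $n$, it holds with the two steps exchanged whenever $Y$ has no atom at its essential infimum (Theorem \ref{th-main}). Both statements follow from a necessary and sufficient condition on the pair $(X,Y)$, which counts support points up to the first contact of the two $n$-th integrated survival functions (Theorem \ref{th-crit}). The condition is automatic for $n=2,3$, so the theorem of \citet{SGZH26} is a special case. It cannot be dropped for any $n\ge4$: there are bounded ordered pairs that no finite chain of convex orders of degree at most $n$ can join (Theorem \ref{th-nochain}).

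We then split the $(n,m)$-convex order into steps of degrees $m+1,\dots,n$. For $n\ge4$ and random variables unbounded below, an arrangement of these degrees works for all ordered pairs if and only if the lower even degrees precede $n$ and the lower odd degrees follow $n$. Every other arrangement already fails for a pair with smooth positive densities. Theorem \ref{th-class} contains this classification, together with the cases $n\le 3$ and the classification for arbitrary random variables.

Our construction moves a small mass far to the left and restores the lower moments by polynomial interpolation. Letting a vanishing mass carry a moment to infinity, and using a nonnegative polynomial to show that a measure is determined by its moments, are classical devices in moment problems \citep{KS66}. From \citet{SGZH26} we take two ideas: the intermediate variable should borrow a left tail from the given ones, and a contact point of the integrated survival functions fixes its law to the right of that point.

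Section \ref{sect-2} sets out the notation and elementary facts. Section \ref{sect-3} treats the weak $n$-convex order and Section \ref{sect-4} the $(n,m)$-convex order. Section \ref{sect-5} returns to the conjectures.

Monotonicity is meant in the weak sense. We write $\mu_X$ for the law of $X$, $\delta_x$ for the unit mass at $x$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

\section{Preliminaries}\label{sect-2}

\subsection{Integrated survival functions of signed measures}

Fix an integer $n\ge2$. Let $L^{n-1}$ be the class of random variables with $\E|X|^{n-1}<\oo$. Only their laws will matter. Let $\mathscr M$ be the space of finite signed Borel measures $\rho$ on $\R$ with $\int|t|^{n-1}\d|\rho|<\oo$. For $\rho\in\mathscr M$ put $M_i(\rho)=\int t^i\d\rho$, $0\le i\le n-1$, and
$$
 \Fbar^{[k]}_\rho(x)=\frac1{(k-1)!}\int_{(x,\oo)}(t-x)^{k-1}\d\rho(t),\qquad x\in\R,\ 1\le k\le n .
$$
We abbreviate $\Fbar^{[k]}_{\mu_X}$ to $\Fbar^{[k]}_X$. The function $\Fbar^{[k]}_\rho$ is right-continuous, and its $k$-th distributional derivative is $(-1)^k\rho$. For $2\le k\le n$ we have $\Fbar^{[k]}_\rho(x)=\int_x^\oo\Fbar_\rho^{[k-1]}(t)\d t$ and
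\begin{equation}\label{eq-left}
 (k-1)!\,\Fbar^{[k]}_\rho(x)=\sum_{i=0}^{k-1}\binom{k-1}{i}M_i(\rho)(-x)^{k-1-i}+(-1)^k\int(x-t)_+^{k-1}\d\rho(t).
\end{equation}
The last integral tends to $0$ as $x\to-\oo$, by dominated convergence. This proves the following proposition, whose final assertion is a familiar moment inequality \citep{Fis80}.

\begin{proposition}\label{pr-asym}
Let $1\le j\le n-1$ and $d=n-1-j$. If $\rho\in\mathscr M$ and $M_i(\rho)=0$ for $0\le i<j$, then, as $x\to-\oo$,
$$
 \Fbar^{[n]}_\rho(x)=\frac{M_j(\rho)}{j!\,d!}\,|x|^d+\begin{cases}O(|x|^{d-1}),&d\ge1,\\ o(1),&d=0.\end{cases}
$$
In particular, $\Fbar^{[n]}_\rho\ge0$ implies $M_j(\rho)\ge0$.
\end{proposition}

For $1\le j\le n$, we call $\sigma\in\mathscr M$ a \emph{$j$-shift} if $M_i(\sigma)=0$ for $0\le i<j$ and $\Fbar^{[j]}_\sigma\ge0$. By integration, a $j$-shift satisfies $\Fbar^{[k]}_\sigma\ge0$ for $j\le k\le n$.

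\begin{proposition}\label{pr-shift}
Let $\sigma$ be a $j$-shift with $j\le n-1$.
\begin{itemize}
\item[{\rm(1)}] $M_j(\sigma)>0$ unless $\sigma=0$.
\item[{\rm(2)}] If $\Fbar^{[n]}_\sigma(x_0)=0$, then $\sigma$ vanishes on $(x_0,\oo)$.
\end{itemize}
\end{proposition}

\begin{proof}
Letting $x\to-\oo$ in \eqref{eq-left} with $k=j+1$ gives $M_j(\sigma)=j!\int_\R\Fbar^{[j]}_\sigma(t)\d t$. The integrand is nonnegative and right-continuous, and it determines $\sigma$. This gives (1). In (2), the nonnegative right-continuous function $\Fbar^{[n-1]}_\sigma$ has integral zero over $(x_0,\oo)$. Hence it vanishes there, and so does $\sigma$.
\end{proof}

\subsection{Higher-degree convex orders and chains}

We use the orders of \citet{DLM14} and their extension in \citet{SGZH26}, which is modelled on the moment preserving stochastic dominance of \citet{Liu14}.

\begin{definition}
For integers $0\le m<k$ and $X,Y\in L^{k-1}$, write $X\cx{(k,m)}Y$ if $\Fbar_X^{[k]}\le\Fbar_Y^{[k]}$ on $\R$ and $\E[X^i]=\E[Y^i]$ for $1\le i\le m$. The case $m=k-1$ is the $k$-convex order $\cx{k}$, and the case $m=k-2$ is the weak $k$-convex order $\wcx{k}$.
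\end{definition}

Thus $\cx{1}$, $\cx{2}$ and $\wcx{2}$ are the usual stochastic, convex and increasing convex orders. For $X,Y\in L^{n-1}$ and $j\le n$, the relation $X\cx{j}Y$ says that $\mu_Y-\mu_X$ is a $j$-shift. All these orders are transitive and invariant under a common translation.

\begin{definition}
Let $k_1,\dots,k_r\in\{1,\dots,n\}$. A chain of type $(k_1,\dots,k_r)$ from $X$ to $Y$ consists of $Z_0,\dots,Z_r\in L^{n-1}$ with
$$
 X=Z_0\cx{k_1}Z_1\cx{k_2}\cdots\cx{k_r}Z_r=Y .
$$
Its $i$-th step has degree $k_i$, and is called trivial if $Z_{i-1}$ and $Z_i$ have the same law.
\end{definition}

\begin{proposition}\label{pr-chain}
Consider a chain from $X$ to $Y$, and let $0\le m\le n-1$. Then $X\cx{(n,m)}Y$ if and only if all steps of degree at most $m$ are trivial.
\end{proposition}

\begin{proof}
A step of degree greater than $m$ is a $\cx{(n,m)}$ comparison, which gives the sufficiency. Conversely, suppose the least degree $k$ of a nontrivial step satisfies $k\le m$. Steps of higher degree preserve the $k$-th moment, so $\E[X^k]<\E[Y^k]$ by Proposition \ref{pr-shift}(1).
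\end{proof}

\section{Separation theorem for the weak $n$-convex order}\label{sect-3}

In the next theorem, a random variable with essential infimum $-\oo$ is regarded as having no atom there.

\begin{theorem}\label{th-main}
Let $n\ge2$ and $X,Y\in L^{n-1}$.
\begin{itemize}
\item[{\rm(1)}] Let $n$ be odd. If $n\ge5$, assume that $X$ has no atom at $\essinf(X)$. Then $X\wcx{n}Y$ if and only if $X\cx{(n-1)}Z\cx{n}Y$ for some $Z\in L^{n-1}$.
\item[{\rm(2)}] Let $n$ be even. If $n\ge4$, assume that $Y$ has no atom at $\essinf(Y)$. Then $X\wcx{n}Y$ if and only if $X\cx{n}Z\cx{(n-1)}Y$ for some $Z\in L^{n-1}$.
\end{itemize}
\end{theorem}

We derive this from an exact criterion, which applies to arbitrary distributions and to any number of common moments. Suppose that $X\cx{(n,0)}Y$ and that some moment of order at most $n-1$ differs. Put
\begin{equation}\label{eq-tau}
 D=\Fbar_Y^{[n]}-\Fbar_X^{[n]},\qquad \tau=\inf\{x\in\R: D(x)=0\},
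\end{equation}
with $\inf\emptyset=\oo$. Proposition \ref{pr-asym} shows that $\tau>-\oo$. We have $D>0$ on $(-\oo,\tau)$, and $D(\tau)=0$ if $\tau$ is finite. Let $s_X$ and $s_Y$ be the numbers, possibly infinite, of support points of $\mu_X$ and $\mu_Y$ in $(-\oo,\tau)$. Put $s_Y^*=s_Y+1$ if $\P(Y=\tau)>0$, and $s_Y^*=s_Y$ otherwise.

\begin{theorem}\label{th-crit}
Let $1\le j\le n-1$, and let $X,Y\in L^{n-1}$ satisfy $X\cx{(n,j-1)}Y$ and $\E[X^j]\ne\E[Y^j]$.
\begin{itemize}
\item[{\rm(1)}] For even $j$, there is $Z\in L^{n-1}$ with $X\cx{j}Z\cx{(n,j)}Y$ if and only if $s_X\ge j/2$.
\item[{\rm(2)}] For odd $j$, there is $Z\in L^{n-1}$ with $X\cx{(n,j)}Z\cx{j}Y$ if and only if $s_Y^*\ge(j+1)/2$.
\end{itemize}
\end{theorem}

The weak $n$-convex order is the case $j=n-1$. When the $(n-1)$-th moments differ, the separation in Theorem \ref{th-main} therefore exists exactly when $s_X\ge(n-1)/2$ for odd $n$, and exactly when $s_Y^*\ge n/2$ for even $n$.

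The construction is contained in the following lemma. It removes the first nonzero moment of a signed measure by a $j$-shift that draws very little mass from a prescribed law $\mu$.

\begin{lemma}\label{le-key}
Let $1\le j\le n-1$, and let $\rho\in\mathscr M$ satisfy $M_i(\rho)=0$ for $0\le i<j$, $\Delta:=M_j(\rho)>0$ and $D:=\Fbar^{[n]}_\rho\ge0$. Let $I_1,\dots,I_j$ be disjoint nonempty compact intervals, possibly single points, listed from left to right. Let $\mu$ be a probability measure with $\mu(I_i)>0$ for all odd $i$. With $b=\max I_j$, assume that
\begin{equation}\label{eq-contact}
 D>0\ \text{ on }(-\oo,b),\qquad \liminf_{x\uparrow b}\frac{D(x)}{(b-x)^{n-1}}>0 .
\end{equation}
Then for each $\eps>0$ there is a $j$-shift $\sigma$ such that
\begin{itemize}
\item[{\rm(i)}] $(-1)^j\sigma\ge-\eps\mu$, and $|\sigma|\le|\rho|$ outside a bounded interval;
\item[{\rm(ii)}] $M_j(\sigma)=\Delta$ and $\Fbar^{[n]}_\sigma\le D$ on $\R$;
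\item[{\rm(iii)}] if $j\le n-2$, then $\Fbar^{[n]}_\sigma(x)<D(x)$ whenever $D(x)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
A translation does not change $\Delta$, so we may take $b=0$. Put $a=\min I_1$ and $\lambda=|\rho|$. The construction depends on a large parameter $L\ge|a|+1$, and $C$ denotes constants independent of $L$.

Let $\xi_1,\dots,\xi_j$ be independent, where $\xi_i$ has law $\mu(\,\cdot\mid I_i)$ for odd $i$ and is a fixed point of $I_i$ for even $i$. Define
$$
 \ell_i(y)=\prod_{k\ne i}\frac{y-\xi_k}{\xi_i-\xi_k},\qquad \omega(y)=\prod_{i=1}^j(\xi_i-y).
$$
The intervals are a positive distance apart. Hence, for $y\le a-1$,
\begin{equation}\label{eq-lag}
 0<(-1)^{i-1}\ell_i(y)\le C|y|^{j-1},\qquad (|y|-|a|)^j\le\omega(y)\le|y|^j .
\end{equation}
Let
$$
 \nu=\lambda|_{(-\oo,-L]}+w\delta_{-L},\qquad\text{with $w$ determined by}\quad\int\E[\omega(y)]\d\nu(y)=\Delta .
$$
Since $\int|t|^j\d\lambda<\oo$, \eqref{eq-lag} gives $wL^j\to\Delta$ as $L\to\oo$. So, for large $L$, the measure $\nu$ is nonnegative and $\int|y|^{j-1}\d\nu\le L^{-1}\int|y|^j\d\nu\le C/L$. Now set
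$$
 \kappa=\sum_{i=1}^j\E\left[\left(\int\ell_i\d\nu\right)\delta_{\xi_i}\right],\qquad \sigma=(-1)^j(\nu-\kappa)\in\mathscr M .
$$
The signed measure $\kappa$ is carried by $[a,0]$. By \eqref{eq-lag}, its terms with even $i$ are nonpositive, and
\begin{equation}\label{eq-kappa}
 |\kappa|(\R)\le C/L,\qquad \kappa\le (C/L)\,\mu .
\end{equation}
Thus (i) holds for large $L$.

We next use the Lagrange remainder formula and the Hermite--Genocchi formula for divided differences \citep[see][]{dB05}. For distinct nodes $y,\xi_1,\dots,\xi_j$ and a function $f$ with locally absolutely continuous $(j-1)$-th derivative, they give
$$
 f(y)-\sum_{i=1}^j\ell_i(y)f(\xi_i)=\frac{(-1)^j\omega(y)}{j!}\,\E_U\Big[f^{(j)}\Big(U_0y+\sum_{i=1}^jU_i\xi_i\Big)\Big],
$$
where $U=(U_0,\dots,U_j)$ is uniform on the simplex $\{u_i\ge0,\ \sum u_i=1\}$. Give $(y,\xi)$ the probability law $\Delta^{-1}\omega(y)\,\nu(\mathrm dy)\,\P(\mathrm d\xi)$, take $U$ independent of it, and let $S=U_0y+\sum_iU_i\xi_i$. Then $S\le-LU_0$, and
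$$
 \int f\d\sigma=\frac{\Delta}{j!}\,\E[f^{(j)}(S)]
$$
for $f(t)=t^k$ with $0\le k\le j$, and for $f(t)=(t-x)_+^k$ with $j\le k\le n-1$. It follows that $M_i(\sigma)=0$ for $i<j$, that $M_j(\sigma)=\Delta$, and that $\Fbar_\sigma^{[j+1]}(x)=\Delta\,\P(S>x)/j!$ is decreasing. Taking the right derivative gives $\Fbar^{[j]}_\sigma\ge0$, so $\sigma$ is a $j$-shift.

Write $G=\Fbar^{[n]}_\sigma$. Clearly $G=0$ on $[0,\oo)$. For any fixed $B>0$, continuity and \eqref{eq-contact} give $c_B>0$ with $D(x)\ge c_B|x|^{n-1}$ on $[-B,0)$. If $L>B$, only $\kappa$ contributes to $G$ on this interval, so $G(x)\le C|x|^{n-1}/L$ there by \eqref{eq-kappa}. Therefore $G<D$ on $[-B,0)$ for large $L$. It remains to find $B$, independent of $L$, for which the required inequality holds on $(-\oo,-B]$ for all large $L$.

\emph{Case 1}.\ Suppose $j\le n-2$. Put $d=n-1-j\ge1$ and $A=\Delta/(j!\,d!)$. By Proposition \ref{pr-asym}, there are $B>K>0$ such that
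$$
 D(x)\ge A|x|^{d-1}(|x|-K),\qquad x\le-B .
$$
For the same $x$, the bound $S\le-LU_0$ yields
\begin{align*}
 G(x)=A\,\E[(S-x)_+^d]&\le A|x|^{d-1}\,\E[(|x|-LU_0)_+]\\
 &\le A|x|^{d-1}\big(|x|-\E[\min\{B,LU_0\}]\big).
\end{align*}
As $L\to\oo$, the last expectation tends to $B>K$. Hence $G<D$ on $(-\oo,-B]$ for large $L$. This proves (ii) and (iii) in this case.

\emph{Case 2}.\ Suppose $j=n-1$. Choose $B>|a|$ with $\int_{(-\oo,-B]}|t|^j\d\lambda\le\Delta/2$. All moments of $\rho-\sigma$ up to order $n-1$ vanish, and $\kappa$ has no mass below $a$. So \eqref{eq-left} gives, for $x\le-B$,
\begin{align*}
 j!\,\big(D(x)-G(x)\big)&=\int(x-t)_+^j\d\nu(t)+(-1)^n\int(x-t)_+^j\d\rho(t)\\
 &\ge w(x+L)_+^j-\int_{\{-L<t<x\}}(x-t)^j\d\lambda(t).
\end{align*}
For $-L<t<x<0$ we have $x-t\le(x+L)|t|/L$. Consequently
$$
 j!\,\big(D(x)-G(x)\big)\ge(x+L)_+^j\,L^{-j}\big(wL^j-\Delta/2\big),
$$
which is nonnegative for large $L$. This proves (ii).
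\end{proof}

\begin{proof}[Proof of Theorem \ref{th-crit}]
Let $\rho=\mu_Y-\mu_X$. Proposition \ref{pr-asym} gives $\Delta=M_j(\rho)>0$. Put $V=X$ for even $j$ and $V=Y$ for odd $j$. In both parts, $Z$ has the required properties exactly when $\sigma=(-1)^j(\mu_Z-\mu_V)$ is a $j$-shift with $M_j(\sigma)=\Delta$ and $\Fbar^{[n]}_\sigma\le D$.

\emph{Sufficiency}.\ It is enough to find intervals for which Lemma \ref{le-key} applies with $\mu=\mu_V$. Indeed, with $\eps=1$, the measure $\mu_V+(-1)^j\sigma$ is then a probability law in $\mathscr M$.

Suppose first that $\mu_V$ has at least $\lceil j/2\rceil$ support points in $(-\oo,\tau)$. Take small closed neighbourhoods of $\lceil j/2\rceil$ of them as the intervals of odd index, and suitable single points as the intervals of even index, all inside $(-\oo,\tau)$. Then $D>0$ on $(-\oo,b]$, and \eqref{eq-contact} holds.

The only other possibility is that $j$ is odd, $s_Y=(j-1)/2$, $\tau<\oo$ and $\P(Y=\tau)>0$. Choose $I_1,\dots,I_{j-1}$ as before, and $I_j=\{\tau\}$. Since $s_Y$ is finite, $\mu_Y((x,\tau))=0$ for $x<\tau$ close to $\tau$. For such $x$,
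$$
 (n-1)!\,D(x)=Q(x)-\int_{(x,\tau)}(t-x)^{n-1}\d\mu_X(t),\qquad Q(x):=\int_{[\tau,\oo)}(t-x)^{n-1}\d\rho(t).
$$
The polynomial $Q$ has degree at most $n-1$, and it is positive just to the left of $\tau$ because $D$ is. Hence $Q(x)\ge c(\tau-x)^{n-1}$ there for some $c>0$. The subtracted integral is at most $\mu_X((x,\tau))(\tau-x)^{n-1}=o((\tau-x)^{n-1})$. So \eqref{eq-contact} holds again.

\emph{Necessity}.\ Suppose that $Z$ exists, and let $J=\{t\in\R:t\le\tau\}$. Since $0\le\Fbar^{[n]}_\sigma\le D$, Proposition \ref{pr-shift}(2) shows that $\sigma$ is carried by $J$. Assume that the support condition fails. For even $j$, let $q$ be the monic polynomial whose roots are the $s_X\le j/2-1$ points counted by $s_X$, and put $p(t)=q(t)^2(\tau-t)$, omitting the last factor if $\tau=\oo$. For odd $j$, let $q$ be the monic polynomial whose roots are the $s_Y^*\le(j-1)/2$ points counted by $s^*_Y$, and put $p=q^2$.

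In either case $p$ is a nonzero polynomial of degree at most $j-1$, it is nonnegative on $J$, and $\int_Jp\d\mu_V=0$. From $\int_J p\d\sigma=0$ we get $\int_Jp\d\mu_Z=0$. Hence $\sigma$ is carried by the zeros of $p$, of which there are at most $j-1$. As $\sigma$ annihilates all polynomials of degree at most $j-1$, it is zero. This contradicts $M_j(\sigma)=\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
The existence of $Z$ implies $X\wcx{n}Y$ by Proposition \ref{pr-chain}. Conversely, let $X\wcx{n}Y$ and $\Delta=\E[Y^{n-1}]-\E[X^{n-1}]\ge0$. If $\Delta=0$, the step of degree $n-1$ can be taken trivial. Assume $\Delta>0$, and put $(V,W)=(X,Y)$ for odd $n$ and $(V,W)=(Y,X)$ for even $n$. We claim that
\begin{equation}\label{eq-mass}
 \P(V\le\tau)>0,\qquad\text{and}\qquad\P(V<\tau)>0\ \text{ if } n\ge3 .
\end{equation}
This is obvious if $\tau=\oo$. Otherwise we use \eqref{eq-left} in the form
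$$
 (n-1)!\,D(x)=\Delta+\E[(x-V)_+^{n-1}]-\E[(x-W)_+^{n-1}].
$$
Since $D(\tau)=0$, we have $\P(W<\tau)>0$. The right derivative of $D$ at $\tau$ is nonnegative, so, with $0^0=1$,
$$
 \E\big[(\tau-V)^{n-2}\one_{\{V\le\tau\}}\big]\ge\E\big[(\tau-W)^{n-2}\one_{\{W\le\tau\}}\big]>0 .
$$
This proves \eqref{eq-mass}.

It follows that $s_Y^*\ge1$ for $n=2$ and $s_X\ge1$ for $n=3$. For $n\ge4$, the support of $\mu_V$ meets $(-\oo,\tau)$. It does so in infinitely many points, since otherwise the least of them would be an atom at $\essinf(V)$. In every case Theorem \ref{th-crit} applies with $j=n-1$.
\end{proof}

One might hope to dispense with the support condition by allowing more than two steps. We show that this is impossible for $n\ge4$. The pairs in the next lemma will also be used in Section \ref{sect-4}.

\begin{lemma}\label{le-pair}
Let $n\ge3$ and $1\le j\le n-1$. There are bounded $X,Y$ with mutually singular laws such that $X\cx{(n,j-1)}Y$, $\E[X^j]<\E[Y^j]$, $\Fbar^{[n]}_X(0)=\Fbar^{[n]}_Y(0)$ and, for some $c>0$,
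\begin{equation}\label{eq-pair}
 (\mu_Y-\mu_X)|_{(-\oo,0]}=\begin{cases}0,&j\le n-3,\\ (-1)^nc\,\delta_{-1},&j=n-2,\\ (-1)^nc\,(\delta_{-1}-2^{2-n}\delta_{-2}),&j=n-1.\end{cases}
\end{equation}
In particular, the restriction of each law to $(-\oo,0]$ is zero or a single atom.
\end{lemma}

\begin{proof}
Put $d=n-1-j$ and
\begin{equation}\label{eq-h}
 h(x)=\begin{cases}x^2(1-x)^{d-2},&d\ge2,\\ (x+1)_+^{n-1}-1-(n-1)x,&d=1,\\ 1-2^{2-n}(x+2)_+^{n-1}+(x+1)_+^{n-1},&d=0.\end{cases}
\end{equation}
In each case $h(0)=0$ and $h\ge0$ on $(-\oo,1]$. For $d=1$ this follows from convexity and $h'(0)=0$. For $d=0$ it follows because $h'(x)=(n-1)[(1+x)_+^{n-2}-(1+x/2)_+^{n-2}]$ is nonpositive for $x<0$ and nonnegative for $x>0$.

Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\oo,1/2]$ and to $0$ on $[1,\oo)$. Let $\rho=(-1)^n(\chi h)^{(n)}$ in the distributional sense. This is a finite signed measure carried by $[-2,1]$. The difference $\Fbar^{[n]}_\rho-\chi h$ is a polynomial vanishing on $[1,\oo)$, so $\Fbar^{[n]}_\rho=\chi h\ge0$. On $(-\oo,-2]$ this function is a polynomial of degree exactly $d$. By \eqref{eq-left}, $M_i(\rho)=0$ for $i<j$ and $M_j(\rho)>0$. In particular, the positive and negative parts of $\rho$ have the same nonzero mass. Normalizing them gives $\mu_Y$ and $\mu_X$, respectively, and \eqref{eq-pair} is read off from \eqref{eq-h}.
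\end{proof}

\begin{theorem}\label{th-nochain}
For every $n\ge4$ there are bounded $X,Y$ with $X\wcx{n}Y$ for which there is no chain from $X$ to $Y$, whatever its length and whatever its degrees in $\{1,\dots,n\}$.
\end{theorem}

\begin{proof}
Take the pair of Lemma \ref{le-pair} with $j=n-1$, and suppose that a chain exists. By Proposition \ref{pr-chain}, its nontrivial steps have degree $n-1$ or $n$. Traverse the chain starting from $X$ if $n$ is odd, and from $Y$ if $n$ is even. By \eqref{eq-pair}, the first law restricts to $c\,\delta_{-1}$ on $(-\oo,0]$, and the last one does not. We reach a contradiction by showing that this property passes from each law $\alpha$ to the next law $\beta$.

The shift belonging to this step is $\sigma=(-1)^{n-1}(\beta-\alpha)$. The function $G=\Fbar^{[n]}_\sigma$ satisfies $0\le G\le \Fbar_Y^{[n]}-\Fbar_X^{[n]}$, so $G(0)=0$.

\emph{Case 1}.\ The step has degree $n-1$. By Proposition \ref{pr-shift}(2), $\alpha=\beta$ on $(0,\oo)$. Since $n-2\ge2$, the restrictions of $\alpha$ and $\beta$ to $(-\oo,0]$ have the same moments of orders $0,1,2$. Hence $\int_{(-\oo,0]}(t+1)^2\d\beta=0$, and $\beta=\alpha$.

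\emph{Case 2}.\ The step has degree $n$. By \eqref{eq-left},
$$
 (n-1)!\,G(x)=\int(x-t)_+^{n-1}\d(\alpha-\beta)(t).
$$
From $G(-1)\ge0$ we get $\beta((-\oo,-1))=0$. The differentiable function $G$ has its minimum at $0$, so $G(0)=G'(0)=0$. That is,
$$
 \int_{[-1,0)}|t|^{n-1}\d\beta=c=\int_{[-1,0)}|t|^{n-2}\d\beta .
$$
Therefore $\beta$ restricts to $c\,\delta_{-1}$ on $(-\oo,0)$. Finally, $(n-1)!\,G(x)/x^{n-1}\to-\beta(\{0\})$ as $x\downarrow0$, and $G\ge0$ forces $\beta(\{0\})=0$.
\end{proof}

After a translation these random variables are positive, so the theorem also applies to nonnegative risks. For $n=4$ there is a small numerical example.

\begin{example}\rm
Let
$$
 \mu_X=\tfrac1{32}(3\delta_{-2}+20\delta_0+9\delta_2),\qquad \mu_Y=\tfrac1{32}(12\delta_{-1}+18\delta_1+2\delta_3).
$$
Both means equal $3/8$, both second moments equal $3/2$, and $\E[Y^3]-\E[X^3]=3/8$. With $h$ given by \eqref{eq-h} for $n=4$ and $d=0$,
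$$
 192\big(\Fbar^{[4]}_Y(x)-\Fbar^{[4]}_X(x)\big)=\begin{cases}12h(x),&x\le0,\\ x^2(18-11x),&0\le x\le1,\\ 2(3-x)_+^3-9(2-x)_+^3,&x\ge1.\end{cases}
$$
This function is nonnegative and vanishes at $0$, so $X\wcx{4}Y$. On $(-\oo,0]$ the law of $Y$ is a single atom at $-1$, and the law of $X$ is not. The preceding proof shows that no chain joins $X$ to $Y$.
\end{example}

\section{Separation theorem for the $(n,m)$-convex order}\label{sect-4}

Let $0\le m\le n-2$, and let $\pi$ be a permutation of $(m+1,\dots,n)$. We say that $\pi$ \emph{separates} on a subclass of $L^{n-1}$ if any $X,Y$ in the subclass with $X\cx{(n,m)}Y$ are joined by a chain of type $\pi$. The intermediate variables need only lie in $L^{n-1}$. The converse implication always holds, by Proposition \ref{pr-chain}.

Call an entry $j<n$ of $\pi$ \emph{misplaced} if it is odd and precedes $n$, or is even and follows $n$. Call $\pi$ \emph{admissible} if no entry is misplaced. For instance, $(2,4,6,5,3,1)$ and $(4,2,5,1,3)$ are admissible.

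\begin{theorem}\label{th-class}
Let $0\le m\le n-2$, and let $\pi$ be a permutation of $(m+1,\dots,n)$.
\begin{itemize}
\item[{\rm(1)}] $\pi$ separates on $\{X\in L^{n-1}:\essinf(X)=-\oo\}$ if and only if $\pi$ is admissible or is one of $(1,2)$, $(1,2,3)$, $(2,1,3)$. Every other $\pi$ fails for a pair with smooth, strictly positive densities and finite moments of all orders.
\item[{\rm(2)}] $\pi$ separates on $L^{n-1}$ if and only if it is one of $(1,2)$, $(2,1)$, $(2,3)$, $(1,2,3)$, $(2,1,3)$.
\end{itemize}
\end{theorem}

We first construct the chains. For this a finite number of support points is enough.

\begin{proposition}\label{pr-adm}
Let $\pi$ be admissible, and let $X,Y\in L^{n-1}$ satisfy $X\cx{(n,m)}Y$. If some moment of order at most $n-1$ differs, assume that $\min\{s_X,s_Y\}\ge\lfloor n/2\rfloor$. Then there is a chain of type $\pi$ from $X$ to $Y$.
\end{proposition}

\begin{proof}
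If the first $n-1$ moments agree, take all steps of degree less than $n$ trivial. Otherwise let $\tau$ be as in \eqref{eq-tau}. Starting from $\rho_{m+1}=\mu_Y-\mu_X$, we define $\rho_j\in\mathscr M$ for $m+1\le j\le n$ so that $M_i(\rho_j)=0$ for $i<j$, $\Fbar^{[n]}_{\rho_j}\ge0$ on $\R$ and, if $j\le n-1$, $\Fbar^{[n]}_{\rho_j}>0$ on $(-\oo,\tau)$.

Suppose $\rho_j$ is given, where $j\le n-1$. Proposition \ref{pr-asym} gives $M_j(\rho_j)\ge0$. If $M_j(\rho_j)=0$, let $\sigma_j=0$. Otherwise obtain $\sigma_j$ from Lemma \ref{le-key} applied to $\rho_j$ with $\eps=1/n$, taking $\mu=\mu_X$ for even $j$ and $\mu=\mu_Y$ for odd $j$. Since $\lceil j/2\rceil\le\lfloor n/2\rfloor$, the intervals can be chosen inside $(-\oo,\tau)$, and then \eqref{eq-contact} holds. By (ii) and (iii) of the lemma, $\rho_{j+1}=\rho_j-\sigma_j$ has the required properties. Finally let $\sigma_n=\rho_n$.

Each $\sigma_j$ is a $j$-shift, and their sum is $\mu_Y-\mu_X$. Add them to $\mu_X$ in the order given by $\pi$. Before $\sigma_n$ is added, the partial sum is $\mu_X$ plus fewer than $n$ shifts of even degree below $n$, each at least $-\mu_X/n$. After $\sigma_n$ is added, the partial sum is $\mu_Y$ minus fewer than $n$ shifts of odd degree below $n$, each at most $\mu_Y/n$. So all partial sums are probability laws in $\mathscr M$, and they form the desired chain.
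\end{proof}

The next result shows that a misplaced degree is an obstruction that survives smoothing.

\begin{proposition}\label{pr-smooth}
Let $n\ge3$, $1\le j\le n-1$ and $(n,j)\ne(3,1)$. Take $X,Y$ from Lemma \ref{le-pair}, and put $X_\eps=X+\eps N$ and $Y_\eps=Y+\eps N$, where $N$ is an independent standard normal variable. Then $X_\eps\cx{(n,j-1)}Y_\eps$. For all sufficiently small $\eps>0$, no $Z_\eps\in L^{n-1}$ satisfies
\begin{equation}\label{eq-wrong}
\begin{cases}
 X_\eps\cx{(n-1,j-1)}Z_\eps\cx{(n,j)}Y_\eps,& j\text{ odd},\\
 X_\eps\cx{(n,j)}Z_\eps\cx{(n-1,j-1)}Y_\eps,& j\text{ even}.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
The first assertion follows by conditioning on $N$. Suppose that \eqref{eq-wrong} has solutions along a sequence $\eps\downarrow0$. Put $(V,W)=(X,Y)$ for odd $j$ and $(V,W)=(Y,X)$ for even $j$. Then
$$
 \Fbar^{[n]}_{X_\eps}\le\Fbar^{[n]}_{Z_\eps}\le\Fbar^{[n]}_{Y_\eps},\qquad \E[Z_\eps^j]=\E[W_\eps^j],\qquad(-1)^{j-1}\big(\Fbar^{[n-1]}_{Z_\eps}-\Fbar^{[n-1]}_{V_\eps}\big)\ge0 .
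$$
For $x>0$,
$$
 \E\big[Z_\eps^{n-1}\one_{\{Z_\eps>2x\}}\big]\le2^{n-1}\E[(Z_\eps-x)_+^{n-1}]\le2^{n-1}\E[(Y_\eps-x)_+^{n-1}],
$$
so the variables $(Z_\eps)_+^{n-1}$ are uniformly integrable. As $\E[Z_\eps^j]$ is bounded, so is $\E|Z_\eps|^j$. Along a subsequence, $Z_\eps$ therefore converges in law to some $Z$ with $\E|Z|^j<\oo$ and $\E[Z_+^{n-1}]<\oo$, and $\E[Z^i]=\E[V^i]$ for $i<j$. Using uniform integrability for the positive parts and Fatou's lemma for the negative parts, we obtain
\begin{equation}\label{eq-fatou}
 (-1)^j\E[Z^j]\le(-1)^j\E[W^j]<(-1)^j\E[V^j].
\end{equation}

The functions $\Fbar^{[n-1]}_Z$ and $\Fbar^{[n]}_Z$ involve only the right tail of $Z$. They are finite, and are the pointwise limits of the corresponding functions of $Z_\eps$. Since $\Fbar^{[n]}_X(0)=\Fbar^{[n]}_Y(0)$, we get $\Fbar^{[n]}_Z(0)=\Fbar^{[n]}_V(0)$. Thus the continuous function $\Fbar^{[n-1]}_Z-\Fbar^{[n-1]}_V$, which does not change sign, has integral zero over $(0,\oo)$. It follows that $\mu_Z=\mu_V$ on $(0,\oo)$.

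Let $\alpha$ and $\beta$ be the restrictions of $\mu_V$ and $\mu_Z$ to $(-\oo,0]$. Their moments of orders $0,\dots,j-1$ agree, and \eqref{eq-fatou} becomes
$$
 \int|t|^j\d\beta<\int|t|^j\d\alpha .
$$
In particular $\alpha\ne0$. By \eqref{eq-pair} this requires $j\ge n-2$, hence $j\ge2$, since $(n,j)\ne(3,1)$. So $\alpha$ is a single atom, and $\beta$ has the same mass and the same first moment. The last display then contradicts Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-class}]
We begin with the five permutations listed in (2). The types $(2,1)$ and $(2,3)$ are covered by Theorem \ref{th-main}. For the others we use a truncation that is standard for $n=2$ \citep[compare][]{Mul96}. Let $n\in\{2,3\}$ and $X\cx{(n,0)}Y$. We look for $Z_1$ with $X\cx{1}Z_1\cx{(n,1)}Y$. If $\E X=\E Y$, take $Z_1=X$. Otherwise $\E X<\E Y$, and we take $Z_1=\max\{X,c\}$, with $c$ chosen so that $\E Z_1=\E Y$. Then
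$$
 \Fbar^{[n]}_{Z_1}(x)=\Fbar^{[n]}_X(x)\le\Fbar^{[n]}_Y(x)\ \ (x\ge c),\qquad \Fbar^{[2]}_{Z_1}(x)=\E Y-x\le\Fbar^{[2]}_Y(x)\ \ (x\le c).
$$
This gives $Z_1\cx{(n,1)}Y$, directly if $n=2$ and after integrating the second inequality over $[x,c]$ if $n=3$. So $(1,2)$ separates. For $n=3$, Theorem \ref{th-main} now provides $Z_2\in L^2$ with $X\cx{1}Z_1\cx{2}Z_2\cx{3}Y$, so $(1,2,3)$ separates. Here $X\wcx{2}Z_2$, and the case $n=2$ of Theorem \ref{th-main} yields $Z_1'$ with $X\cx{2}Z_1'\cx{1}Z_2$. By Lemma \ref{le-key}(i), the variable $Z_1'$ constructed there lies in $L^2$. Hence $(2,1,3)$ separates.

(1) If $X$ and $Y$ are unbounded below, then $s_X=s_Y=\oo$ whenever these numbers are defined. So admissible permutations separate by Proposition \ref{pr-adm}, and the three exceptional ones were treated above.

For any other $\pi$ we have $n\ge3$, and some entry $j$ with $(n,j)\ne(3,1)$ is misplaced. Take $X_\eps,Y_\eps$ from Proposition \ref{pr-smooth}, with $\eps$ small. They have smooth positive densities and all moments, and $X_\eps\cx{(n,m)}Y_\eps$ because $m\le j-1$. Suppose that a chain of type $\pi$ joins them. Its steps of degree less than $j$ are trivial by Proposition \ref{pr-chain}.

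If $j$ is odd, let $Z_\eps$ be the variable just before the step of degree $n$. The nontrivial steps before $Z_\eps$ have degrees in $\{j,\dots,n-1\}$, and those after it have degrees in $\{j+1,\dots,n\}$. If $j$ is even, let $Z_\eps$ be the variable just after the step of degree $n$; then the two sets of degrees are exchanged. In both cases $Z_\eps$ satisfies \eqref{eq-wrong}, a contradiction.

(2) Theorem \ref{th-nochain} excludes every $\pi$ with $n\ge4$. In view of (1), only $(2,3,1)$ remains to be excluded. Take the pair of Lemma \ref{le-pair} with $(n,j)=(3,1)$. Here $\tau\le0$, and $\P(Y\le0)=0$ by \eqref{eq-pair}, so $s_Y^*=0$. A chain of type $(2,3,1)$ would give $X\cx{(3,1)}Z_2\cx{1}Y$, contrary to Theorem \ref{th-crit}(2).
\end{proof}

\section{Discussion}\label{sect-5}

Conjecture 5.1 of \citet{SGZH26} is the equivalence \eqref{eq-conj}. Their Conjecture 5.2 makes two assertions for $n>m\ge1$. The first is that the increasing permutation $(m+1,\dots,n)$ separates on $L^{n-1}$, which is a tautology when $m=n-1$. The second is that, for $n>k>m$ and $X,Y\in L^{n-1}$,
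\begin{equation}\label{eq-conj2}
 X\cx{(n,m)}Y\quad\Longleftrightarrow\quad X\cx{(k,m)}Z\cx{(n,k)}Y\ \text{ for some }Z\in L^{n-1}.
\end{equation}
For $n=3$ all of these reduce to their Theorem 4.1. The remaining cases can now be decided.

\begin{corollary}
Let $n\ge4$.
\begin{itemize}
\item[{\rm(1)}] The equivalence \eqref{eq-conj} fails for some bounded nonnegative $X,Y$. It holds for all $X,Y\in L^{n-1}$ with continuous distributions if and only if $n$ is odd.
\item[{\rm(2)}] For $1\le m\le n-2$, the permutation $(m+1,\dots,n)$ does not separate on $L^{n-1}$.
\item[{\rm(3)}] For every $n>k>m\ge1$, the equivalence \eqref{eq-conj2} fails for some $X,Y\in L^{n-1}$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (1) and (2) follow from Theorems \ref{th-main}, \ref{th-nochain} and \ref{th-class}. For (3), consider a pair with $X\cx{(n,k-1)}Y$. Any $Z$ as in \eqref{eq-conj2} shares its first $k-1$ moments with $X$, so that $X\cx{k}Z\cx{(n,k)}Y$. For odd $k$, Proposition \ref{pr-smooth} with $j=k$ gives a pair for which this is impossible. For even $k$, take the pair of Lemma \ref{le-pair} with $j=k$. It has $\tau\le0$, and \eqref{eq-pair} shows that $s_X\le1$, with $s_X=0$ when $k=2$. Thus $s_X<k/2$, and Theorem \ref{th-crit}(1) rules out $Z$.
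\end{proof}

Two different obstructions lie behind these failures. The first is a shortage of support points below the first contact. It disappears when an arbitrarily small independent normal noise is added to both variables, since Theorem \ref{th-class}(1) then supplies a chain of every admissible type. The second is a misplaced degree, and Proposition \ref{pr-smooth} shows that small noise need not remove it. Individual pairs may of course admit a chain of a type that does not separate in general. We have not determined which pairs do.

\end{document}
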